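# Pruning the Explanation: A Short Proof of the Factorization Theorem for GNN Explainers

Claude

*Autonomous unpublished manuscript*

## Abstract

Explainers for graph neural networks (GNNs) are often trained with a graph information bottleneck (GIB) objective. The factorized explainer of Huang, Shirani and Luo rests on a theorem about tasks with several motifs: no local explainer is optimal for the modified GIB objective, but a gate that chooses among local explainers is. We give a short and complete proof based on one operation, which prunes an explanation to the first motif it contains. Pruning turns an optimal explainer into an optimal gate, and it strictly improves every local explainer that preserves the prediction. Both conclusions hold for every value of the trade-off parameter. The original statement leaves several conventions open. We make them explicit and show how the statement fails without them.

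## Introduction

A post-hoc explainer accounts for the prediction of a GNN by returning a small subgraph of the input (Ying et al. 2019; Luo et al. 2020). The GIB principle (Wu et al. 2020) asks that this subgraph predict the label while revealing little about the input. Parametric explainers such as PGExplainer decide what to keep from bounded neighborhoods, which raises the question of whether local decisions can reach the optimum.

Huang, Shirani and Luo (2023), henceforth HSL, first show that the original GIB objective has solutions that merely signal the label, and so they adopt a cross-entropy version. Their Theorem 2, the basis of their method and the main subject of this paper, concerns motifs planted in a random graph. It says that (a) the Bayes classifier tests for the presence of a motif, (b) local explainers are suboptimal, and (c) some choice among local explainers is optimal.

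The only earlier proof we know is theirs, and it uses three separate arguments. Part (a) bounds two likelihoods by products over all motifs present. Part (b), given as an outline, counts edges against the size budget. Part (c) returns the first motif of the input and lets the trade-off parameter tend to infinity. The last two arguments omit the mutual information term, and that term decides the matter. As our example shows, a local explainer can attain the least cross-entropy within the budget, and the first-motif rule is not optimal.

Our proof applies the first-motif rule to the *explanation* instead of the input. The contributions are as follows.

- Parts (b) and (c) both follow from one chain-rule identity, with no edge-count estimate and no limit. They hold for every $\alpha>0$, and (b) holds for every radius.
- Part (a) follows from one likelihood ratio involving a single motif.
- We identify the conventions that the theorem needs. For completeness, we also prove HSL's signaling theorem by known techniques, including the existence of an optimum, which their proof assumes.

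## Preliminary

### Notations and Problem Definition

We write $|g|$ for the number of edges of a graph $g$ and $\varnothing$ for the empty graph. The subgraph of $g$ induced by the vertices within distance $r$ of $v$ is $g_{v,r}$. The binary entropy function is $h_b$, and logarithms are to base 2.

A classification task is a random pair $(G,Y)$, where $G$ is a graph and $Y$ lies in a finite set $\mathcal Y$. An *explainer* $\Psi$ is a conditional law $P_{G'|G}$. Its output $G'=\Psi(G)$ is independent of $Y$ given $G$. Given a budget $\gamma\ge0$, the explainer is *feasible* if $\mathbb E|G'|\le\gamma$. The empty output is always allowed.

### Graph Information Bottleneck

For $\alpha>0$, the original GIB objective is

$$I(G;G')+\alpha H(Y\mid G').\tag{1}$$

For a classifier $f$, the modified objective is

$$I(G;G')+\alpha\,\mathrm{CE}(Y,Y'),\qquad Y'=f(G').\tag{2}$$

An explainer is *optimal* if it is feasible and minimizes the objective among feasible explainers.

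A cross-entropy needs class probabilities, and HSL do not specify which ones accompany the label $Y'$. We use those that minimize the classifier's own log-loss:

$$\mathrm{CE}(Y,Y')=\mathbb E\big[-\log q(Y\mid Y')\big],\qquad q(y\mid y')=P\big(Y=y\mid f(G)=y'\big).\tag{3}$$

Proposition 1 treats other choices of $q$.

## Signaling in the Graph Information Bottleneck

The reason for passing from (1) to (2) is HSL's Theorem 1. In this section only, and as in their proof, the output need not be a subgraph of the input. Graphs may carry real-valued features.

**Theorem 1 (Signaling).** *Suppose that $G\leftrightarrow h(G)\leftrightarrow Y$ for some function $h$ with values in $\mathcal Y$. Then for every $\alpha>0$, objective (1) has an optimal explainer satisfying $G'\leftrightarrow h(G)\leftrightarrow G$.*

The proof, given in the Appendix, runs an explainer on a fresh graph with the same value of $h$ and uses data processing once. We claim no new idea here: this is the zero-error case of an argument of Hirche and Winter (2020).

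## Factorized Explainers for Multi-Motif Tasks

### Theoretical Analysis

From now on, explainers may be randomized and must return subgraphs of their input, as in HSL's Problem 1 and their optimization over $P_{G'|G}$.

**Definition 1 (Local Explainer).** An explainer is *$r$-local* if:

1. for each vertex $v$, the probability of keeping $v$ on input $g$ depends only on $g_{v,r}$;
2. there is a fixed set $F$ of vertex pairs such that an edge of $g$ is kept exactly when it lies in $F$ and both of its ends are kept.

**Remark 1.** HSL's printed definition is the case in which $F$ contains all pairs. The local explainers that they construct for part (c), which we also use, take $F$ to be the edge set of a motif. Definition 1 covers both.

**Definition 2 (Multi-Motif Task).** Fix a finite vertex set $V$ and $s\ge2$ motifs $g_1,\dots,g_s$. These are graphs on pairwise disjoint subsets of $V$, each of diameter at most $r'$. Let $G_0$ be an Erdős–Rényi graph on $V$ with edge probability $p\in(0,1)$. Let $E_i\sim\mathrm{Bernoulli}(p_i)$ be independent of each other and of $G_0$, where

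$$P(g_i\subseteq G_0)=p^{|g_i|}\le p_i<1.$$

The task is

$$G=G_0\cup\bigcup_{i:E_i=1}g_i,\qquad Y=\max_i E_i.$$

Every motif has an edge, and every graph on $V$ occurs with positive probability. When a motif or a union of motifs serves as an input, the remaining vertices of $V$ are isolated. HSL also assume that $p<1/2$, that the motifs have radius at most $r$, and that they are more than $r$ apart. We need only the disjointness that this implies.

**Theorem 2 (Local and Factorized Explainers).** *In a multi-motif task, let $\gamma=\max_i|g_i|$ and $f^*(g)=\mathbb 1(g_i\subseteq g\text{ for some }i)$. Consider objective (2) with $f=f^*$.*

*a) The unique Bayes classifier is $f^*$.*

*b) For every $r$ and every $\alpha>0$, no $r$-local explainer is optimal.*

*c) There are $r'$-local explainers $\Psi_1,\dots,\Psi_s$ and a single explainer $\Psi^*$, optimal for every $\alpha>0$, such that $\Psi^*(g)\in\{\Psi_1(g),\dots,\Psi_s(g)\}$ for every input $g$.*

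This gives HSL's Theorem 2 with $k=s$ local explainers and any threshold $\alpha'>0$.

Call an explanation $G'$ *faithful* if $f^*(G')=f^*(G)$ with probability one. Let $\rho(z)$ be the motif of least index contained in a graph $z$, or $\varnothing$ if there is none. Parts (b) and (c) are the two halves of the following observation.

**Lemma 1 (Pruning).** *If $G'$ is faithful and feasible, then so is $\rho(G')$, and*

$$I(G;\rho(G'))\le I(G;G').$$

*The inequality is strict if there are two inputs on which $G'$ has different laws but $\rho(G')$ takes the same constant value.*

Pruning an optimal explainer leaves an optimal explainer that returns one motif at a time, which gives (c). A faithful local explainer must keep both motifs of the input $g_1\cup g_2$, so pruning improves it strictly, which gives (b). The proofs are in the Appendix.

### The Role of the Conventions

The next proposition is not used to prove Theorem 2. It shows what happens under other readings of the original statement. Here (b) and (c) have HSL's weaker form, which concerns only sufficiently large $\alpha$.

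**Proposition 1 (Other Readings).**

1. *The theorem has counterexamples if $s=1$ or $p_i=1$ is allowed.*
2. *Part (c) fails if competing explainers may return graphs that are not subgraphs of the input.*
3. *Part (c) fails if $\Psi^*$ must be deterministic while its competitors may be randomized.*
4. *If some motif is not a clique, part (c) fails when the $\Psi_i$ must return induced subgraphs while competitors need not.*
5. *Replace $q$ in (3) by any conditional law for which $\mathrm{CE}$ has a finite minimum, attained exactly by the faithful explainers. Then (b) still holds, and (c) holds if and only if $q(1\mid0)=0$.*

**Remark 2.** HSL's discussion assumes more than one motif, and their outline rests on faithful explainers minimizing the cross-entropy, as in item 5. The one-hot choice $q(y\mid y')=\mathbb 1(y=y')$ is unusable, because it gives every explainer infinite cross-entropy.

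**Remark 3.** Our proof also applies when *all* explainers, competitors included, must be deterministic. It applies when all must return induced subgraphs, provided some faithful one is feasible. In that case, let $\rho$ and $\Psi_i$ return the subgraph induced on the vertices of the selected motif.

## Related Work

The task, the statements of both theorems, the explainers $\Psi_i$ and the rule $\rho$ are due to HSL. Our argument combines two familiar ideas. Passing to extremal sets by data processing is standard in the theory of graph entropy (Körner 1973; Orlitsky and Roche 2001). Comparing inputs with identical neighborhoods is the usual way to limit local algorithms (Linial 1992). Within GNN explainability, Azzolin et al. (2025) show that, under idealized assumptions, certain training objectives select smallest label-preserving subgraphs. Their penalties reduce to the size of the explanation, whereas (2) charges the exact mutual information.

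Theorem 1 is an instance of the invariance of the information bottleneck under sufficient statistics. Harremoës and Tishby (2007) observed this invariance, and Hirche and Winter (2020) proved an approximate version. Armstrong (2026) proved it on standard Borel spaces and showed that every minimizer factors through the statistic. Kolchinsky, Tracey and Van Kuyk (2019) describe trivial solutions for deterministic labels.

## Case Study

Take four vertices and two disjoint single-edge motifs, with $p=1/6$ and $p_1=p_2=1/5$. Then $\gamma=1$, and each motif is present independently with probability $1/3$. The three explainers below are faithful, so they have the same cross-entropy for any $q$.

| Output | $\mathbb E\lvert G'\rvert$ | $I(G;G')$ |
|---|---|---|
| Subgraph induced on all motifs present (1-local) | $20/27$ | $2h_b(\frac13)+\frac49h_b(\frac16)\approx2.13$ |
| First motif present (HSL's $\Psi^*$) | $5/9$ | $h_b(\frac49)+\frac59h_b(\frac25)\approx1.53$ |
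| Uniformly random motif among those present | $5/9$ | $h_b(\frac49)+\frac49\approx1.44$ |

The first row is within the budget, so counting edges cannot prove (b). The third row beats the second for every $\alpha$, so the first-motif rule applied to the input cannot prove (c).

## Conclusion

The suboptimality of local explainers and the optimality of factorized ones have the same cause. One motif already determines the prediction, and reporting a second reveals additional information about the input. A faithful local explainer cannot avoid reporting it, while a gate can. Pruning measures this cost with a single application of the chain rule.

## References

Armstrong, J. 2026. Source-Side Sufficiency for the Information Bottleneck: Exact Reduction and Finite-Block Equivalence. arXiv:2604.26744.

Azzolin, S.; Malhotra, S.; Passerini, A.; and Teso, S. 2025. Beyond Topological Self-Explainable GNNs: A Formal Explainability Perspective. In *ICML*. arXiv:2502.02719.

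Harremoës, P.; and Tishby, N. 2007. The Information Bottleneck Revisited or How to Choose a Good Distortion Measure. In *IEEE ISIT*.

Hirche, C.; and Winter, A. 2020. An Alphabet-Size Bound for the Information Bottleneck Function. In *IEEE ISIT*, 2383–2388.

Huang, R.; Shirani, F.; and Luo, D. 2023. Factorized Explainer for Graph Neural Networks. arXiv:2312.05596.

Kolchinsky, A.; Tracey, B. D.; and Van Kuyk, S. 2019. Caveats for Information Bottleneck in Deterministic Scenarios. In *ICLR*. arXiv:1808.07593.

Körner, J. 1973. Coding of an Information Source Having Ambiguous Alphabet and the Entropy of Graphs. In *Transactions of the 6th Prague Conference on Information Theory*.

Linial, N. 1992. Locality in Distributed Graph Algorithms. *SIAM Journal on Computing*, 21(1).

Luo, D.; et al. 2020. Parameterized Explainer for Graph Neural Network. In *NeurIPS*.

Orlitsky, A.; and Roche, J. R. 2001. Coding for Computing. *IEEE Transactions on Information Theory*, 47(3).

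Witsenhausen, H. S.; and Wyner, A. D. 1975. A Conditional Entropy Bound for a Pair of Discrete Random Variables. *IEEE Transactions on Information Theory*, 21(5).

Wu, T.; Ren, H.; Li, P.; and Leskovec, J. 2020. Graph Information Bottleneck. In *NeurIPS*.

Ying, R.; et al. 2019. GNNExplainer: Generating Explanations for Graph Neural Networks. In *NeurIPS*.

# Appendix

## Proofs

### Proof of Theorem 1

Put $T=h(G)$. Given an explainer $\Psi$, draw $\tilde G$ from $P_{G|T}(\cdot\mid T)$ with fresh randomness and return $\Psi(\tilde G)$. This new explainer sees only $T$. Since $G\leftrightarrow T\leftrightarrow Y$, the pairs $(\tilde G,Y)$ and $(G,Y)$ have the same law, so the expected size and $H(Y\mid G')$ are unchanged. By data processing,

$$I(G;\Psi(\tilde G))\le I(\tilde G;\Psi(\tilde G))=I(G;\Psi(G)).$$

This proves the theorem whenever an optimum exists.

For existence, it now suffices to minimize over channels from $T$. If there are finitely many possible outputs, compactness applies. Otherwise we use the standard support argument (Witsenhausen and Wyner 1975). Let $T$ take $m$ values with positive probability. For a feasible channel, put $\pi_z=P_{T|G'=z}$. Its objective is $\mathbb E\,\phi(\pi_{G'})$, where

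$$\phi(\pi)=H(T)-H(\pi)+\alpha H(\pi P_{Y|T}).$$

By Carathéodory's theorem, the mean of an integrable random vector in a $d$-dimensional affine space is a convex combination of at most $d+1$ of its values. Apply this to $(\pi_{G'},\phi(\pi_{G'}),|G'|)$, with $d=m+1$, to obtain distinct graphs $z_j$ and weights $\lambda_j$. The channel $P(z_j\mid t)=\lambda_j\pi_{z_j}(t)/P_T(t)$ has output law $\lambda$ and posteriors $\pi_{z_j}$. It therefore has the same objective and expected size.

Fix $m+2$ graphs with the fewest edges, and rename the $z_j$ as these graphs in order of size. The objective is unchanged and the expected size does not grow. Only finitely many outputs are now in use, so compactness applies again. ∎

### Proof of Lemma 1

Faithfulness and feasibility are preserved because $f^*(\rho(z))=f^*(z)$ and $\rho(z)\subseteq z$. Since $\rho(G')$ is a function of $G'$, the chain rule gives

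$$I(G;G')=I(G;\rho(G'))+I(G;G'\mid\rho(G')).$$

The last term is nonnegative, and it vanishes only if $G$ and $G'$ are independent given $\rho(G')$. Two inputs as in the statement rule this out, since both have positive probability. ∎

### Proof of Theorem 2

**Part a).** If $g$ contains no motif, then $G=g$ forces $Y=0$. If $g_i\subseteq g$, compare planting only $g_i$ with planting nothing:

$$\frac{P(G=g,\,Y=1)}{P(G=g,\,Y=0)}\ \ge\ \frac{p_i}{1-p_i}\cdot\frac{P(G_0\cup g_i=g)}{P(G_0=g)}\ =\ \frac{p_i}{(1-p_i)\,p^{|g_i|}}\ >\ 1.$$

**The objective.** All faithful explainers have the same finite cross-entropy $H(Y\mid f^*(G))$, and one of them, $\rho(G)$, is feasible. Since $G'\subseteq G$, an unfaithful explainer has $f^*(G)=1$ and $Y'=0$ with positive probability. By (a), it then has $Y=1$ and $Y'=0$ with positive probability. As $q(1\mid0)=0$, its cross-entropy is infinite. So, for every $\alpha>0$, the optimal explainers are exactly the minimizers of $I(G;G')$ among faithful feasible explainers.

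**Part b).** Suppose that $\Psi$ is $r$-local and optimal, hence faithful. For $i=1,2$, it must keep all of $g_i$ on the input $g_i$, since no other motif is available. Each vertex of $g_i$ has the same $r$-neighborhood in $g_1\cup g_2$ as in $g_i$. By locality, $\Psi$ therefore keeps both motifs on the input $g_1\cup g_2$. Its outputs on $g_1$ and on $g_1\cup g_2$ thus differ, yet both prune to $g_1$. By Lemma 1, $\rho\circ\Psi$ is strictly better, a contradiction.

**Part c).** Let $\Psi_i(g)=g_i$ if $g_i\subseteq g$, and $\Psi_i(g)=\varnothing$ otherwise. This explainer is $r'$-local, because $g_i\subseteq g$ is equivalent to $g_i\subseteq g_{v,r'}$ for each vertex $v$ of $g_i$.

The faithful feasible explainers form a nonempty compact set of stochastic matrices, on which $I(G;G')$ is continuous. Let $\Psi$ be a minimizer. By Lemma 1, $\Psi^*=\rho\circ\Psi$ is also a minimizer, so it is optimal for every $\alpha>0$. If $g$ contains a motif, then $\Psi^*(g)$ is some $g_i\subseteq g$, which equals $\Psi_i(g)$. Otherwise $\Psi^*(g)=\varnothing=\Psi_1(g)$. ∎

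### Proof of Proposition 1

**Item 1.** If $s=1$ and $r=r'$, then (c) makes the local explainer $\Psi_1$ optimal, contradicting (b). If $p_1=1$ and $g_1$ is a single edge, then the constant output $g_1$ is local and has objective zero.

In items 2–4, an explainer $\Psi^*$ satisfying (c) returns subgraphs and has finite objective, so it is faithful.

**Item 2.** Return $g_1$ when $f^*(G)=1$, and $\varnothing$ otherwise. This competitor is feasible, has the same cross-entropy, and is a function of $\Psi^*(G)$. It is constant on the inputs $g_1$ and $g_2$, which $\Psi^*$ distinguishes. The chain-rule argument of Lemma 1 shows that it is strictly better.

**Item 3.** By Lemma 1, we may assume that the deterministic $\Psi^*$ is pruned. On the input $g_1\cup g_2$, switch to the other motif with probability $\delta$. Both motifs already occur as outputs, so $H(G')$ changes by $O(\delta)$. Meanwhile $H(G'\mid G)$ grows by $P(G=g_1\cup g_2)\,h_b(\delta)$. Since $h_b(\delta)/\delta\to\infty$, the mutual information falls for small $\delta$. Faithfulness and feasibility are preserved.

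**Item 4.** Let $e$ be a missing edge between two vertices of $g_i$. The induced outputs on $g_i$ and on $g_i\cup\{e\}$ differ, but both prune to $g_i$. Lemma 1 gives a strict improvement.

**Item 5.** An unfaithful explainer exceeds the least cross-entropy by some $\Delta>0$. Since $I(G;\rho(G))\le\log(s+1)$, it loses to $\rho(G)$ once $\alpha\Delta>\log(s+1)$. A faithful feasible local explainer loses to its own pruning, as before. This proves (b).

If $q(1\mid0)=0$, the proof of Theorem 2 applies unchanged. Suppose that $q(1\mid0)>0$ and that one explainer is optimal for all large $\alpha$. It is faithful by the preceding paragraph, and we may assume that it is pruned. Replace its output by $\varnothing$ with probability $\delta$, which preserves feasibility. The cross-entropy changes by $O(\delta)$, and so does $H(G')$, because $\varnothing$ already has positive probability. The conditional entropy $H(G'\mid G)$ becomes

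$$(1-\delta)H(G'\mid G)+P(f^*(G)=1)\,h_b(\delta).$$

For any fixed $\alpha$, the objective therefore falls when $\delta$ is small, a contradiction. ∎
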